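# What Can a Best-Fit Kernel Learn? Universality of Translation-Invariant SVMs with a Linear Base Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

The best-fit kernel of Liu, Kumar, Zhou and Liu compares two images through their largest similarity over all translations. We ask which decision functions an SVM with this kernel can express. With a linear base kernel, averaging over translations retains only brightness. We show that maximizing over translations retains essentially everything. For every image size, linear combinations of the best-fit *linear* kernel approximate every continuous invariant function of a standardized image, uniformly on compact sets on which no nonconstant Fourier coefficient vanishes. Approximation holds uniformly on *all* standardized images if and only if the translation group is cyclic of prime-power order. For any other group there are four pairwise inequivalent labeled images that no best-fit linear classifier separates, and $2d+2$ such images in degree $d$. The results cover multichannel images and rotations on a polar grid. They imply that an $\ell_1$-constrained SVM with the best-fit linear kernel is Bayes consistent for invariant problems with a positive density. Positive definiteness is not needed.

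## 1 Introduction

An SVM classifies by the sign of a linear combination of kernel values. The span of the functions $K(\cdot,Z)$ therefore limits what it can learn, however it is trained.

Liu et al. [8] build translational invariance into an SVM by maximizing a base kernel over translations. They prove that the resulting "best-fit" Gram matrix is positive definite with high probability for small samples. They also observe that the "average-fit" linear kernel sees only brightness, and give a two-pixel example in which the best-fit kernel produces a piecewise linear decision boundary. Which boundaries can it produce in general?

One might expect few. For instance, if translations are replaced by all permutations of the pixels, the best-fit linear classifiers are just the linear functions of the sorted pixel values.

We show that translations behave in the opposite way. Once brightness and contrast are fixed, the best-fit linear kernel is universal outside an explicit null set, for every finite abelian group of translations (Theorem 1). Equivalently, one layer of full-size linear convolutions, followed by global max pooling and a linear readout, is a universal approximator there. It needs neither biases nor an activation function.

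We also determine exactly when the null set can be removed (Theorem 2). The answer is arithmetic. It can be removed for cyclic signals of length $256$. It cannot be removed for length $360$, or for any image with at least two rows and two columns.

Finally, we deduce a consistency theorem and extend the approximation results to the polynomial and multiscale locality kernels of [8].

### 1.1 Background

A kernel is called universal when its sections span a dense space of continuous functions. This is the usual route to consistency of SVMs [15]. The standard criteria concern positive definite kernels given by a power series or a Fourier integral, and they do not cover a maximum over a group.

For best-fit linear kernels, positive definiteness in fact works against universality. Among finite orthogonal groups, the kernel is positive definite on all samples exactly for reflection groups [10, 11]. For those groups its span is finite dimensional [5].

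### 1.2 Related Work

**Best-Fit Kernels and Max Filters.** Maximizing similarity over transformations goes back at least to jittering kernels [6], and has recently been used in Bayesian optimization [2]. Sections of the best-fit linear kernel are called *max filters* in [4]. Finitely many generic max filters separate orbits [4, 11], so a *nonlinear* network applied to them is universal [14]. Group averages of networks with a nonlinear activation are universal as well [16]. An SVM, however, combines max filters linearly.

The closest work is by Cahill, Iverson, Mixon and Willey [5]. They show that the span of max filters approximates all invariant polynomials on the sphere for planar rotation groups and for $\{\pm I\}$, even in Lipschitz norm. Their Problem 7 asks for the closure of the span for general groups. For centered images, their density results cover translation groups of order $2$, and of order $3$ with one channel. We treat all finite abelian translation groups, in the uniform and $L^p$ norms.

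**Sums of Convex Bodies.** A max filter is the support function of the convex hull of an orbit. For $\{\pm I\}$, density is the classical injectivity of the cosine transform [13]. Alesker [1] proves density theorems for classes of bodies closed under all linear maps. Molchanov and Nagel [12] study real diagonal images of a symmetric body, relate density to injectivity, and give criteria for generalized zonoids. Our first step is a duality argument of the same kind, with complex diagonal maps. The main work is to verify the resulting nonvanishing condition.

## 2 Universality of Kernels with Transformational Invariance

### 2.1 Translation Groups and Standardized Images

Let $\mathcal G$ be a finite abelian group of order $N\ge2$. An image $X$ consists of $c\geq 1$ channels $X^{(p)}:\mathcal G\to\mathbb R$, so it has $m=cN$ entries. Translations act by $(T_gX)^{(p)}(h)=X^{(p)}(h+g)$. The setting of [8] is $\mathcal G=\mathbb Z_{m_1}\times\mathbb Z_{m_2}$ with $c=1$.

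Put $\langle X,Z\rangle=\frac1mX^TZ$ and $\|X\|^2=\langle X,X\rangle$. The best-fit and average-fit linear kernels are
$$K(X,Z):=\max_{g\in\mathcal G}\langle T_gX,Z\rangle,\qquad K_{avg}(X,Z):=\frac1N\sum_{g\in\mathcal G}\langle T_gX,Z\rangle .$$
We call $Z$ a template. Let $X^\circ$ denote $X$ with the mean of each channel subtracted.

**Lemma 1.** *We have $K(X,Z)=K_{avg}(X,Z)+K(X^\circ,Z^\circ)$, and $K(tX,Z)=K(X,tZ)=tK(X,Z)$ for $t\ge0$.*

*Proof.* The image $X-X^\circ$ is fixed by every $T_g$ and is orthogonal to all centered images. Hence $\langle T_gX,Z\rangle=K_{avg}(X,Z)+\langle T_gX^\circ,Z^\circ\rangle$. Now maximize over $g$. Homogeneity is immediate. ∎

The dependence on brightness and contrast is thus explicit. It remains to study the set of *standardized* images and the span of the kernel on it:
$$\mathbb S:=\{X:X=X^\circ,\ \|X\|=1\},\qquad \mathcal H:=\operatorname{span}\{K(\cdot,Z):Z\in\mathbb S\}.$$
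Call $X\in\mathbb S$ *degenerate* if some channel has a vanishing Fourier coefficient at some nontrivial character of $\mathcal G$. The degenerate images form a closed null set.

### 2.2 Universality of Translation-Invariant Best-Fit Kernels

**Theorem 1.** *For every $\mathcal G$ and $c$, the uniform closure of $\mathcal H$ contains every continuous invariant function on $\mathbb S$ that vanishes at the degenerate images. Consequently:*

1. *Every continuous invariant function on $\mathbb S$ can be approximated by $\mathcal H$ uniformly on any compact set of nondegenerate images.*
2. *If a probability measure $P$ on $\mathbb S$ gives no mass to degenerate images, then every invariant Borel function in $L^p(P)$, $1\le p<\infty$, is an $L^p(P)$ limit of elements of $\mathcal H$.*

*Outline of proof.* A template multiplies the Fourier coefficients of the image, so the kernel is a convolution in the Fourier phases and log-amplitudes. Density reduces to showing that a certain mixed difference of the maximum has a nonzero component at every invariant character of the phases. We prove this by exhibiting a singularity that comes from a single orbit and hence cannot cancel. That orbit consists of the images with one dark pixel on a flat background. Appendices A and B give the details.

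For the next result, write
$$K_{poly,d}(X,Z):=\max_g\,(1+\gamma\langle T_gX,Z\rangle)^d,\qquad 0<\gamma\le1 .$$

**Theorem 2.** *Let $c\geq1$ be arbitrary.*

1. *If $\mathcal G$ is cyclic of prime-power order, then $\mathcal H$ is uniformly dense in the continuous invariant functions on $\mathbb S$.*
2. *Otherwise, for every $d\ge1$ there are $2d+2$ images $X_i\in\mathbb S$ in distinct orbits, and labels $y_i\in\{\pm1\}$, such that no function*
$$f=b+\sum_j\alpha_jK_{poly,d}(\cdot,Z_j),\qquad \|Z_j\|\le1,$$
*satisfies $y_if(X_i)>0$ for all $i$. In particular, $\mathcal H$ is not uniformly dense.*

*Outline of proof.* For the first part, the argument of Theorem 1 must work on every subset of the frequencies. In a cyclic group of prime-power order, each subset contains a frequency that generates the others. This lets us find an isolated orbit on which three consecutive shifts tie. Every other group is a direct product, and on suitable images the kernel splits into a sum over the two factors. See Appendix C.

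**Example 1.** A centered $2\times2$ image is a combination of horizontal stripes, vertical stripes and a checkerboard, with coefficients $x_1,x_2,x_3$. A translation changes an even number of their signs. With $t_j=x_jz_j$,
$$K(X,Z)=|t_1|+|t_2|+|t_3|-2\min_j|t_j|\cdot\mathbf 1\{t_1t_2t_3<0\}.$$
The last term couples all three frequencies and is what makes Theorem 1 possible. It disappears when $x_3=0$, and there every element of $\mathcal H$ is linear in $(|x_1|,|x_2|)$.

### 2.3 Comparison with the Average-Fit Kernel

The average-fit linear kernel is identically zero on $\mathbb S$. An average-fit polynomial kernel spans only polynomials of bounded degree. The best-fit linear kernel, in contrast, reaches the Bayes error.

Since its Gram matrix may be indefinite, we use a linear programming form of the SVM, in the spirit of [9]. Given samples $(X_i,y_i)$, let $f_n=\sum_{i=1}^n\alpha_iK(\cdot,X_i)$ minimize
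$$\frac1n\sum_{i=1}^n\big(1-y_if_n(X_i)\big)_+\qquad\text{subject to}\qquad\sum_i|\alpha_i|\le C_n .$$

**Corollary 1.** *Suppose the samples are i.i.d., the law of $X$ has a positive density on $\mathbb S$, and $\mathbb P(y=1\mid X)$ is invariant. If $C_n\to\infty$ and $C_n=o(\sqrt{n/\ln n})$, then the error of $\operatorname{sign}f_n$ converges in probability to the Bayes error.*

The proof is in Appendix D. The density assumption holds, for example, for standardized Gaussian images with a nonsingular covariance.

### 2.4 Rotation-Invariant Kernels

The polar images of [8] have $m_1$ annuli and $m_2$ sectors. This is our setting with $\mathcal G=\mathbb Z_{m_2}$ and one channel per annulus. After centering each annulus, Theorem 1 and Corollary 1 hold for every polar grid. Uniform universality holds exactly when $m_2$ is a prime power.

## 3 Polynomial Kernels and Locality at Multiple Spatial Scales

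The polynomial kernels and the locality kernels of [8], at any depth, are polynomials in the entrywise products $X_aZ_a$, $a\in[m]$. Each such product has a positive linear coefficient.

**Corollary 2.** *For any base kernel $K_{base}$ of this form, Theorem 1 and Theorem 2(1) remain true when $\mathcal H$ is replaced by the span of the functions $\max_gK_{base}(T_g\,\cdot\,,Z)$, $\|Z\|\le1$.*

*Proof.* There are a constant $k_0$ and a positive diagonal matrix $W$ such that, for fixed $Z$ and uniformly in $X\in\mathbb S$,
$$K_{base}(X,\epsilon Z)=k_0+\epsilon\langle X,WZ\rangle+O(\epsilon^2).$$
Hence, as $\epsilon\downarrow0$,
$$\max_gK_{base}(T_gX,\epsilon Z)=k_0+\epsilon K(X,WZ)+O(\epsilon^2).$$
Subtract the section at $Z=0$ and divide by $\epsilon$. Since $W$ is invertible, the closed span contains $\mathcal H$. ∎

So when low-contrast templates are allowed, the linear term already approximates everything in $L^p(P)$. The benefit of composition and locality must lie in how efficiently a function is approximated or learned.

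## 4 Concluding Remarks

The maximum over translations is by itself enough nonlinearity for universal approximation on standardized images. The exceptional null set can be removed exactly for cyclic groups of prime-power order.

These results are for a fixed image size and give no rates. They also leave open the exact uniform closure of $\mathcal H$ for a general product group. Appendix E determines it when $N$ is a product of two distinct primes.

## A Supporting Definitions and Lemmas

Fix one representative of each conjugate pair of nontrivial characters of $\mathcal G$. A *list* is a finite nonempty family $(\chi_j)_{j\in J}$ of representatives, with repetitions allowed. Let $\mathbb F_j=\mathbb R$ if $\chi_j$ is real and $\mathbb F_j=\mathbb C$ otherwise. Put
$$V_J=\prod_{j\in J}\mathbb F_j,\qquad \mathbb T=\{u\in V_J:|u_j|=1\text{ for all }j\}.$$
Products and moduli of vectors are taken coordinatewise. A vector is degenerate if it has a zero coordinate. The group acts by $gx=(\chi_j(g)x_j)_j$, and we define
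$$\ell_g(x)=\sum_j\operatorname{Re}\big(\chi_j(g)x_j\big),\qquad M(x)=\max_g\ell_g(x).$$
Changing a representative only conjugates the corresponding coordinates.

Let $\mathcal C_J$ be the space of continuous, invariant, positively homogeneous functions of degree one on $V_J$, with the supremum norm on the unit sphere. Let $\mathcal M_J\subset\mathcal C_J$ be the closed span of the functions $M(w\,\cdot)$, $w\in V_J$. We allow complex scalars, since real parts can be taken at the end.

A centered image can be written uniquely as $X^{(p)}(g)=\sum_\chi\operatorname{Re}(x_{p,\chi}\chi(g))$. This identifies the centered images with $V_J$ for the *image list*, which contains each representative $c$ times. Orthogonality of characters gives
$$K(X,Z)=M(wx),\qquad w_j=\frac{\bar z_j}{c\,\dim_{\mathbb R}\mathbb F_j}.$$
For this list, $\mathcal M_J$ is therefore the uniform closure of $\mathcal H$, extended homogeneously.

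For a function $f$ on $V_J$ and a character $k$ of $\mathbb T$, define
$$f_k(x)=\int_{\mathbb T}f(ux)\overline{k(u)}\,du,\qquad \Delta f(x)=\sum_{I\subset J}(-1)^{|J\setminus I|}f(\mathbf 1_Ix),$$
where $du$ is Haar probability measure. These operations commute with each other and with $f\mapsto f(w\,\cdot)$. We have $f_k(ux)=k(u)f_k(x)$, and $\Delta f$ vanishes at degenerate vectors.

**Definition 1.** A character $k$ is *admissible* if it is trivial on the image of $\mathcal G$ in $\mathbb T$. A list is *rich* if $\Delta M_k\not\equiv0$ for every admissible $k$.

**Lemma 2.** *If $J$ is rich, then $\mathcal M_J$ contains every $f\in\mathcal C_J$ that vanishes at the degenerate vectors.*

*Proof.* Let $\mu$ be an invariant complex measure on the unit sphere that annihilates $\mathcal M_J$. By the Hahn–Banach and Riesz theorems, it suffices to show that $\mu$ vanishes on the nondegenerate part of the sphere.

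Let $E=\{a\in\mathbb R^J:\sum_ja_j=0\}$. Write a nondegenerate unit vector as $x=\rho\,u\,e^a$, with $\rho>0$, $u\in\mathbb T$ and $a\in E$. Then $x\mapsto(u,a)$ is a homeomorphism onto $\mathbb T\times E$, and $\rho$ is bounded. Let $\nu_k$ be the image under $x\mapsto a$ of the measure $\rho\,k(u)\mu$ on the nondegenerate part. If $k$ is not admissible, invariance gives $\nu_k=0$.

Let $k$ be admissible. Put $D=\Delta M_k$ and $F(a)=D(e^a)$. By homogeneity, $F\not\equiv0$. Since $D$ is Lipschitz and vanishes at degenerate vectors,
$$|F(a)|\le Ce^{\min_ja_j}.$$
So $F$ decays exponentially on $E$. Its Fourier transform is then real analytic, and hence nonzero on a dense set.

By Fubini's theorem, for all $b\in E$,
$$0=\int D(e^bx)\,d\mu(x)=\int_EF(a+b)\,d\nu_k(a).$$
Thus $\hat F(\xi)\hat\nu_k(-\xi)=0$ for all $\xi$. Since $\hat\nu_k$ is continuous, $\nu_k=0$.

The finite measure $\rho\mu$ on $\mathbb T\times E$ therefore has zero Fourier transform, and so it vanishes. ∎

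The next computation is the planar case, where density is already known [5].

**Lemma 3.** *A list with one element is rich.*

*Proof.* Here $\Delta M=M$. Let $q$ be the order of the character. If $q=2$, then $M(x)=|x|$ and only the trivial character is admissible. If $q\ge3$, the admissible characters are $u\mapsto u^k$ with $q\mid k$, and
$$M_k(1)=\frac q{2\pi}\int_{-\pi/q}^{\pi/q}\cos\theta\,e^{-ik\theta}d\theta=(-1)^{k/q}\,\frac{q\sin(\pi/q)}{\pi(1-k^2)}\ne0.\qquad∎$$

**Lemma 4.** *If the list $J_0$ of distinct characters in $J$ is rich, then $J$ is rich.*

*Proof.* We may assume $|J|\ge2$. Define $\Sigma:V_J\to V_{J_0}$ by $(\Sigma x)_\chi=\sum_{j:\chi_j=\chi}x_j$. Each function $M(w\,\Sigma x)$ lies in $\mathcal M_J$, so $f\circ\Sigma\in\mathcal M_J$ whenever $f\in\mathcal M_{J_0}$.

Fix an admissible $k=(k_j)$. If $\Delta M_k\equiv0$, then $\Delta h_k\equiv0$ for all $h\in\mathcal M_J$. It therefore suffices to find $f\in\mathcal M_{J_0}$ with $\Delta(f\circ\Sigma)_k\not\equiv0$.

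For a character $\kappa$ of the unit circle or of $\{\pm1\}$, put
$$\Phi_\kappa(x)=\int\big(e^{i\operatorname{Re}(ux)}-1\big)\overline{\kappa(u)}\,du .$$
Then $|\Phi_\kappa(x)|\le\min(2,|x|)$. Also $\Phi_\kappa\not\equiv0$ on $(0,\infty)$. Indeed, for $\kappa(u)=u^n$ on the circle it equals $i^n\mathrm J_n(t)-\mathbf 1\{n=0\}$, with $\mathrm J_n$ the Bessel function. In the real case it equals $\cos t-1$ or $i\sin t$.

Let $l_\chi=\prod_{j:\chi_j=\chi}k_j$, and define on $V_{J_0}$
$$\Phi(y)=\prod_{\chi\in J_0}\Phi_{l_\chi}(y_\chi),\qquad f(y)=\int_0^\infty\Phi(ty)\,\frac{dt}{t^2}.$$
The function $\Phi$ is smooth and bounded, and vanishes at degenerate vectors. It is invariant because $k$ is admissible. Its differential at $0$ is an invariant linear form, hence zero. So $|\Phi(y)|\le C\min(1,\|y\|^2)$, and $f\in\mathcal C_{J_0}$. By Lemma 2, $f\in\mathcal M_{J_0}$.

Consider one block of equal characters. Applying the mixed difference to $\Phi_{l_\chi}(\sum_jx_j)$ gives
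$$\int\prod_j\big(e^{i\operatorname{Re}(ux_j)}-1\big)\overline{l_\chi(u)}\,du .$$
The $k$-component of this expression is $\prod_j\Phi_{k_j}(x_j)$. Hence, for $r\in(0,\infty)^J$,
$$H(r):=\Delta(f\circ\Sigma)_k(r)=\int_0^\infty\prod_{j\in J}\Phi_{k_j}(tr_j)\,\frac{dt}{t^2}.$$

The Mellin transforms $\tilde\Phi_j(s)=\int_0^\infty\Phi_{k_j}(t)t^{-s-1}dt$ converge absolutely for $0<\operatorname{Re}s<1$, and are nonzero analytic functions there. Since $|J|\geq2$, we can choose $s_j$ with real part $1/|J|$ such that $\sum_js_j=1$ and every $\tilde\Phi_j(s_j)\ne0$. Fubini's theorem gives
$$\int H(1,r_2,r_3,\dots)\prod_{j\ge2}r_j^{-s_j-1}dr_j=\prod_j\tilde\Phi_j(s_j)\neq0 .\qquad∎$$

We now give a test for richness that handles all $k$ at once. Assume that $\mathcal G$ acts faithfully on $V_J$. Let
$$\mathcal A(x)=\{g:\ell_g(x)=M(x)\},\qquad L(x)=\{v:\ell_g(v)=\ell_h(v)\text{ for all }g,h\in\mathcal A(x)\}.$$
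Given nonzero real numbers $\eta_j$, put
$$B(x,y)=\sum_j\eta_j\operatorname{Re}(x_j\bar y_j),\qquad Q(x)=\tfrac12B(x,x).$$
Call $x$ *critical* if $B(x,\cdot)$ vanishes on $L(x)$. Equivalently,
$$B(x,\cdot)=\sum_{g\in\mathcal A(x)}b_g\ell_g\quad\text{for some real }b_g\text{ with }\sum_gb_g=0.\tag{1}$$

**Lemma 5.** *Suppose that there are such $\eta_j$ and a nondegenerate $x^0$ for which:*

1. *the critical points on the torus $\mathbb Tx^0$ are exactly the points of $\mathcal Gx^0$;*
2. *the forms $\ell_g$, $g\in\mathcal A(x^0)$, are affinely independent, and all coefficients in (1) at $x^0$ are nonzero.*

*Then the list is rich.*

*Proof.* Fix an admissible $k$, and write $u(x)=x/|x|$. Let $\psi\ge0$ be smooth, positive at $|x^0|$, and supported in a small neighborhood of $|x^0|$ in $(0,\infty)^J$. Define
$$A(x)=\psi(|x|)\,\overline{k(u(x))}\,k(u(x^0)),\qquad I(\tau)=\int_{V_J}M(x)A(x)e^{i\tau Q(x)}dx .$$
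We call a quantity *negligible* if it is $O(\tau^{-n})$ for every $n$ as $\tau\to\infty$.

*Step 1: if $\Delta M_k\equiv0$, then $I(\tau)$ is negligible.* In polar coordinates, $I(\tau)$ is a constant multiple of
$$\int M_k(r)\,\psi(r)\,e^{i\tau Q(r)}\prod_{j:\mathbb F_j=\mathbb C}r_j\;dr .$$
If $\Delta M_k\equiv0$, then $M_k(r)$ is a sum of continuous functions, each independent of some $r_j$. Since $\partial_jQ=\eta_jr_j\ne0$, each term is negligible by repeated integration by parts in that variable.

It remains to show that $I(\tau)$ is not negligible.

*Step 2: localization.* If $x$ is not critical, choose $v\in L(x)$ with $B(x,v)\neq0$. Near $x$ we have $M=\max_{g\in\mathcal A(x)}\ell_g$. So in a neighborhood of $x$, the function $M$ is affine in the direction $v$, and $\partial_vQ\neq0$. Integration by parts along $v$ shows that any smooth amplitude supported there contributes negligibly.

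Choose a smooth cutoff $\zeta\ge0$ that equals $1$ near $x^0$. Take its support to be a ball so small that its $N$ translates are disjoint, that $M=\max_{g\in\mathcal A(x^0)}\ell_g$ on it, and that $\overline{k(u(x))}k(u(x^0))$ has positive real part on it. Step 3 imposes one more smallness condition, independent of $\psi$.

Now take the support of $\psi$ small enough. Assumption 1, compactness of the torus, a partition of unity, and the invariance of $M$, $A$ and $Q$ give
$$I(\tau)=N\int M(x)\,a(x)\,e^{i\tau Q(x)}dx+\text{negligible},\qquad a=\zeta A.\tag{2}$$
Here $\operatorname{Re}a\ge0$ and $a(x^0)>0$.

*Step 3: the local contribution.* Write $\mathcal A(x^0)=\{g_0,\dots,g_s\}$ and $L=L(x^0)$. Since $B(x^0,\cdot)\ne0$, we have $s\ge1$.

Let $R$ be the radical of $B|_L$, which contains $x^0$. Write $L=R\oplus P$, so that $B|_P$ is nondegenerate. Let $W$ be a complement of $R$ in the $B$-orthogonal complement of $P$. For $x=z+p+v\in R\oplus P\oplus W$,
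$$Q(x)=Q(p)+B(z,v)+Q(v).$$

The functions $v_j=(\ell_{g_j}-\ell_{g_0})(v)$, $1\le j\le s$, are coordinates on $W$. Put $v_0=0$. On the support of $a$,
$$M(x)=\ell_{g_0}(x)+\max_{0\le j\le s}v_j .$$
The smooth term $\ell_{g_0}$ contributes negligibly, because $\nabla Q\ne0$. Moreover,
$$B(z,v)=\sum_{j=0}^sb_j(z)v_j,$$
where the $b_j$ are linear in $z$ and sum to zero. By assumption 2, all of them are nonzero at $z=x^0$.

Fix $h\geq1$ and consider the cone on which $v_h$ is the maximum. The variables $y_j=v_h-v_j$, $j\ne h$, map this cone onto an orthant, with Jacobian of modulus one. There the maximum equals $y_0$, and the phase in $v$ is
$$\varphi=-\sum_{j\ne h}b_j(z)y_j+Q(v).$$
We take the support of $\zeta$ so small that no $b_j(z)$ and no $\partial\varphi/\partial y_j$ vanishes on it.

In each variable $y=y_j$, repeatedly apply
$$\int_0^\infty Fe^{i\tau\varphi}dy=\frac i\tau\,\frac{Fe^{i\tau\varphi}}{\partial_y\varphi}\bigg|_{y=0}+\frac i\tau\int_0^\infty\partial_y\Big(\frac F{\partial_y\varphi}\Big)e^{i\tau\varphi}dy .$$
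This expands the integral over the cone to any order in $1/\tau$. The coefficients are smooth compactly supported functions of $(z,p)$, and the remainders are uniform.

At leading order, each $y_j$ with $j\neq 0$ contributes $(i\tau b_j)^{-1}$. The variable $y_0$ contributes $(i\tau b_0)^{-2}$, because of the factor $y_0$ in the integrand. The leading term for this cone is thus
$$(i\tau)^{-s-1}\,a(z+p)\,\frac{b_h}{b_0\prod_{j=0}^sb_j}.$$
Since $\sum_{h\ge1}b_h=-b_0$, summing over the cones gives
$$-(i\tau)^{-s-1}\frac{a(z+p)}{\prod_{j=0}^sb_j(z)}.$$

We integrate the expansion over $z$ and then over $p$. For smooth compactly supported $F$, stationary phase [7, §7.7] gives
$$\int_PF(p)e^{i\tau Q(p)}dp=\tau^{-\dim P/2}\big(C_PF(0)+O(\tau^{-1})\big),\qquad C_P\ne0.$$
Together with (2), this yields a constant $C\neq0$ such that
$$I(\tau)=C\,\tau^{-s-1-\dim P/2}\left(\int_R\frac{a(z)\,dz}{\prod_jb_j(z)}+O(\tau^{-1})\right).$$
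The denominator has constant sign on the support, $\operatorname{Re}a\geq0$, and $a(x^0)>0$. The last integral is therefore nonzero, and $I(\tau)$ is not negligible. ∎

## B Proof of Theorem 1

For $\kappa:\mathcal G\to\mathbb R$ and $U\subset\mathcal G$, let $\kappa_U$ be the matrix $(\kappa(g-h))_{g,h\in U}$.

**Lemma 6.** *If $N\ge4$, there is an even function $\kappa$ with $\kappa(0)=0$ and $\sum_g\kappa(g)=0$ such that $\det\kappa_U\ne0$ whenever $2\le|U|\le N-1$.*

*Proof.* Regard the values of $\kappa$ on the classes $\{g,-g\}$, $g\ne0$, as variables. Then $\det\kappa_U$ is a polynomial with integer coefficients. The constraint is $\lambda=0$, where
$$\lambda=\frac1e\sum_{g\ne0}\kappa(g),\qquad e=\begin{cases}1,&N\text{ even},\\2,&N\text{ odd}.\end{cases}$$
The linear form $\lambda$ has coprime integer coefficients. It suffices to show that no single $\det\kappa_U$ vanishes identically on $\{\lambda=0\}$, since a generic point of this hyperplane then works for all $U$.

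Suppose one does, and put $u=|U|$. By Gauss's lemma, $\lambda$ divides $\det\kappa_U$ over $\mathbb Z$. Set all variables equal to $1$. Then $\lambda=(N-1)/e$ and $\det\kappa_U=\pm(u-1)$. As $1\le u-1\le N-2$, divisibility forces $N$ to be odd and $u=(N+1)/2$.

If $N=5$, take $\kappa=(0,1,-1,-1,1)$ on $\mathbb Z_5$. Every principal $3\times3$ minor is $\pm2$, a contradiction.

If $N\ge7$, Parseval's identity gives
$$\sum_{\chi\ne1}\Big|\sum_{g\in U}\chi(g)\Big|^2=u(N-u)=\frac{N^2-1}4 .$$
Squaring permutes the nontrivial characters, since $N$ is odd. So some $\chi\neq1$ satisfies $|\sum_{U}\chi^2|\le\frac12\sqrt{N+1}$. Put
$$a=\frac2{N-1},\qquad\kappa=\chi+\bar\chi+a-(2+a)\mathbf 1_{\{0\}} .$$
This function is even, vanishes at $0$, and sums to zero. With $v=\chi|_U$,
$$\kappa_U+(2+a)I=vv^*+\bar v\bar v^*+a\mathbf 1\mathbf 1^T .$$
The matrix $vv^*+\bar v\bar v^*$ has eigenvalues $u\pm|\sum_U\chi^2|$, and all its others are zero. By Weyl's inequalities, the second and third largest eigenvalues of the right side satisfy
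$$\lambda_2\ge\frac{N+1-\sqrt{N+1}}2\ge4-\sqrt2>\frac73\ge2+a,\qquad \lambda_3\le au=\frac{N+1}{N-1}<2+a .$$
So $2+a$ is not an eigenvalue, and $\kappa_U$ is invertible. This is again a contradiction. ∎

**Lemma 7.** *The list containing each representative once is rich.*

*Proof.* For $N\le3$ this is Lemma 3, so let $N\geq4$. Identify $V_J$ with the functions on $\mathcal G$ of mean zero, so that $\ell_g(x)=x(g)$. Take $\kappa$ from Lemma 6 and put
$$B(x,y)=\sum_{g,h}\kappa(g-h)x(g)y(h).$$
Since $\kappa$ is real and even, $B$ is diagonal in Fourier coordinates, with real coefficients $\eta_j$. On $\mathbb R^{\mathcal G}$ its matrix annihilates the constants and has a nonzero minor of size $N-1$. Hence every $\eta_j$ is nonzero.

Let $x\ne0$, and put $U=\mathcal G\setminus\mathcal A(x)$ and $y=M(x)-x$. Then $1\le|U|\le N-1$, and $y$ is positive on $U$ and zero elsewhere. Modulo constants, $L(x)$ consists of the functions supported in $U$. Thus $x$ is critical exactly when $\kappa_U\,y|_U=0$. By Lemma 6 and $\kappa(0)=0$, this happens exactly when $|U|=1$.

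The nonzero critical points are therefore the positive multiples of the translates of
$$x^0=\frac1N-\mathbf 1_{\{0\}} .$$
This vector is nondegenerate. All points of $\mathbb Tx^0$ have the same norm, so the critical points on this torus are exactly $\mathcal Gx^0$.

The forms $\ell_g$, $g\neq0$, are linearly independent, and $B(x^0,\cdot)=-\sum_{g\ne0}\kappa(g)\ell_g$. The $2\times2$ minors show that $\kappa(g)\neq0$ for $g\ne0$. Lemma 5 now applies. ∎

*Proof of Theorem 1.* The image list is rich by Lemmas 7 and 4. Lemma 2 gives the first assertion.

For part 1, multiply the target by a continuous function of $\min_j|x_j|$ that vanishes at $0$ and equals $1$ on the compact set.

For part 2, average $P$ over $\mathcal G$. This changes neither the norms of invariant functions nor the mass of the degenerate set. Approximate the target in $L^p$ by a continuous function and average that function over $\mathcal G$. Then use cutoffs as above, increasing to $1$ on the nondegenerate set, and apply dominated convergence. ∎

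## C Proof of Theorem 2

**Lemma 8.** *If every character in a list is a power of one member $\chi_1$, then the list is rich.*

*Proof.* By Lemmas 3 and 4, we may assume that the characters are distinct and that there are at least two. Replace $\mathcal G$ by its image $\mathbb Z_q$, where $q$ is the order of $\chi_1$. After conjugating coordinates if necessary,
$$\chi_j(l)=e^{il\omega_j},\qquad\omega:=\omega_1=2\pi/q,\qquad\omega<\omega_j\le\pi\quad(j\ge2).$$
In particular $q\ge4$. Put $\sigma=\sin(\omega/2)$. Choose positive numbers $p_j$, $j\ge2$, with sum $1$, and set
$$r_j=\frac{p_j\sigma^2}{\sin^2(\omega_j/2)},\qquad x^0=(1,-r_2,-r_3,\dots),\qquad\eta_j=\frac{4\sin^2(\omega_j/2)}{x_j^0}.$$
Direct substitution gives
$$\sum_{j\ge2}r_j<1,\qquad B(x^0,\cdot)=2\ell_0-\ell_1-\ell_{-1},\qquad\ell_{-1}(x^0)=\ell_0(x^0)=\ell_1(x^0).\tag{3}$$

*Step 1: consecutive differences.* Let $x\in\mathbb Tx^0$, with $x_1=e^{i\theta}$. Then
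$$\ell_{l+1}(x)-\ell_l(x)=2\sigma\Big(e_l-\sin\big(\theta+(l+\tfrac12)\omega\big)\Big),\tag{4}$$
where $2\sigma e_l$ is the contribution of the coordinates $j\ge2$. We have
$$|e_l|\le\sum_{j\geq2}\frac{p_j\sigma}{\sin(\omega_j/2)}<1,$$
so we may define $\beta_l=\arcsin e_l\in(-\pi/2,\pi/2)$.

Fix $l$ and write $x_je^{il\omega_j}=r_je^{i\phi_j}$ for $j\geq2$. Put $t_j=\tan(\omega/2)\cot(\omega_j/2)\in[0,1)$. The addition formulas give
$$\left(\frac{e_l-e_{l-1}}{2\sin(\omega/2)},\ \frac{e_l+e_{l-1}}{2\cos(\omega/2)}\right)=-\sum_{j\ge2}p_j\,(\cos\phi_j,\ t_j\sin\phi_j).$$
The right side has norm at most $1$, with equality only if all $\phi_j=0$ or all $\phi_j=\pi$. The norm inequality rearranges to
$$(\cos\omega-e_le_{l-1})^2\le(1-e_l^2)(1-e_{l-1}^2).$$
It follows that $\cos(\beta_l-\beta_{l-1})\ge\cos\omega$, that is,
$$-\omega\le\beta_l-\beta_{l-1}\le\omega.\tag{5}$$
Equality on the left forces all $\phi_j=0$ and $\beta_l=-\omega/2$. Equality on the right forces all $\phi_j=\pi$ and $\beta_l=\omega/2$.

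*Step 2: the maximizing shifts.* For $l\in\mathbb Z$, put $\theta_l=\beta_l-(l+\frac12)\omega$. By (5), this sequence is nonincreasing, and $\theta_{l+q}=\theta_l-2\pi$. The $q$ arcs $I_l=[\theta_l,\theta_{l-1}]$ therefore tile the circle in cyclic order, although some may be single points.

We claim that $l\in\mathcal A(x)$ implies $\theta\in I_l$. Put $\vartheta=\theta+l\omega$. By (4), maximality at $l$ gives
$$\sin(\vartheta+\omega/2)\ge\sin\beta_l,\qquad\sin(\vartheta-\omega/2)\le\sin\beta_{l-1}.$$
By the first inequality we may choose $\vartheta$, modulo $2\pi$, so that $\beta_l\le\vartheta+\omega/2\le\pi-\beta_l$. Then (5) gives
$$\vartheta-\omega/2\le\pi-\beta_l-\omega\le\pi-\beta_{l-1}.\tag{6}$$
The second inequality excludes $\beta_{l-1}<\vartheta-\omega/2<\pi-\beta_{l-1}$. So either $\vartheta-\omega/2\le\beta_{l-1}$, which is the claim, or equality holds throughout (6).

In the latter case all $\phi_j=0$ and $\vartheta=\pi$, so $M(x)=\ell_l(x)=-1+\sum_{j\geq2} r_j<0$. This is impossible, because $\sum_l\ell_l=0$. The claim follows.

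If an arc $I_l$ is a single point, then equality holds on the right in (5). That point is $-l\omega$, and all $\phi_j=\pi$. If it also equals $\theta$, then shifting $x$ by $l$ gives $x^0$.

Hence, for $x\notin\mathcal Gx^0$, the angle $\theta$ lies in one arc or in two adjacent arcs. So $\mathcal A(x)$ is a singleton or an adjacent pair. At $x^0$, the only one-point arc containing $\theta=0$ is $I_0$. Together with (3), this gives $\mathcal A(x^0)=\{-1,0,1\}$.

*Step 3: critical points.* If $\mathcal A(x)$ is a singleton, then $x$ is not critical, because $B$ is nondegenerate.

Suppose that $\mathcal A(x)=\{l,l+1\}$ and that $x$ is critical. Then $B(x,\cdot)=b(\ell_{l+1}-\ell_l)$ with $b\ne0$. Evaluating at $(ix_1,0,\dots,0)$ gives
$$0=-2\sigma b\cos\big(\theta+(l+\tfrac12)\omega\big).$$
But (4) shows that the sine of this angle is $e_l$, and $|e_l|<1$. This is a contradiction.

By (3), $x^0$ is critical, with coefficients $(-1,2,-1)$. The forms $\ell_{-1},\ell_0,\ell_1$ are affinely independent, since their first coordinates are three distinct points of a circle. Lemma 5 applies. ∎

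*Proof of Theorem 2(1).* The subgroups of the character group form a chain. So in every nonempty sublist $I$ of the image list $J$, a character of largest order generates the others. By Lemma 8, each such $I$ is rich.

For $f\in\mathcal C_J$, inclusion–exclusion and $f(0)=0$ give
$$f=\sum_{\emptyset\ne I\subset J}f^I,\qquad f^I(x)=\sum_{I'\subset I}(-1)^{|I\setminus I'|}f(\mathbf 1_{I'}x).\tag{7}$$
Each $f^I$ depends only on the coordinates in $I$. As a function of these, it belongs to $\mathcal C_I$ and vanishes at degenerate vectors. Lemma 2 gives $f^I\in\mathcal M_I$. Extending the weights $w$ by zero shows that $f^I\in\mathcal M_J$. Hence $f\in\mathcal M_J$. ∎

*Proof of Theorem 2(2).* By the structure theorem for finite abelian groups, $\mathcal G=\mathcal G_1\times\mathcal G_2$ with both factors nontrivial. Choose $Y_1,Y_2\in\mathbb S$ such that $Y_i$ depends only on the $\mathcal G_i$ coordinate. These images are orthogonal, so
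$$X_\phi=Y_1\cos\phi+Y_2\sin\phi\in\mathbb S,\qquad0\le\phi\le\pi/2 .$$
Averaging any translate of $X_\phi$ over $\mathcal G_2$ gives an image of norm $\cos\phi$. The $X_\phi$ therefore lie in distinct orbits.

The two summands can be translated independently. Hence, for every $Z$,
$$K(X_\phi,Z)=K(Y_1,Z)\cos\phi+K(Y_2,Z)\sin\phi.\tag{8}$$
If $\|Z\|\le1$, then $1+\gamma\langle T_gX_\phi,Z\rangle\ge0$ for all $g$. So $K_{poly,d}(X_\phi,Z)=(1+\gamma K(X_\phi,Z))^d$.

Thus $f(X_\phi)$ is a trigonometric polynomial in $\phi$ of degree at most $d$. Unless it is identically zero, it has at most $2d$ zeros in $[0,\pi/2]$. Alternating labels at $2d+2$ increasing values of $\phi$ would require $2d+1$ zeros.

Finally, every element of $\mathcal H$ has the stated form with $d=1$, while a continuous invariant function can take arbitrary values on finitely many distinct orbits. So $\mathcal H$ is not dense. ∎

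## D Proof of Corollary 1

Let $\mathcal R$ and $\mathcal R_n$ be the expected and empirical hinge losses. Let $\mathcal B_n$ consist of the finite sums $\sum_j\alpha_jK(\cdot,Z_j)$ with $Z_j\in\mathbb S$ and $\sum_j|\alpha_j|\le C_n$.

On $\mathbb S\times\mathbb S$, the kernel is bounded by $1$ and is $1$-Lipschitz in $Z$. The sphere has a $1/n$-net of at most $(3n)^m$ points. So the class $\{\pm K(\cdot,Z):Z\in\mathbb S\}$ has Rademacher complexity $O(\sqrt{m\ln n/n})$. Taking convex hulls does not change this complexity. Symmetrization and contraction for the $1$-Lipschitz hinge loss [3] then give
$$\mathbb E\sup_{f\in\mathcal B_n}|\mathcal R_n(f)-\mathcal R(f)|=O\big(C_n\sqrt{m\ln n/n}\big)\to0.\tag{9}$$

The Bayes rule $f^*$, with values $\pm1$, can be chosen invariant, and it minimizes $\mathcal R$. Fix $\epsilon>0$. By Theorem 1(2), some $f\in\mathcal H$ satisfies $\mathcal R(f)\le\mathcal R(f^*)+\epsilon$.

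Replace each of the finitely many templates of $f$ by the nearest training image. Since the law of $X$ has full support and $C_n\to\infty$, with probability tending to one the resulting function is feasible and uniformly within $\epsilon$ of $f$. Optimality of $f_n$ and (9) now give $\mathcal R(f_n)\to\mathcal R(f^*)$ in probability.

The excess classification error is at most the excess hinge loss [17], which completes the proof. ∎

## E Extension to Products of Two Primes

**Proposition 1.** *Let $\mathcal G=\mathbb Z_p\times\mathbb Z_q$ for distinct primes $p$ and $q$, and let $J$ be the image list. A function $f\in\mathcal C_J$ belongs to $\mathcal M_J$ if and only if*
$$f(Y_1+Y_2)=f(Y_1)+f(Y_2)$$
*whenever $Y_1$ and $Y_2$ are centered images depending only on the first and second coordinate, respectively.*

*Proof.* Necessity follows from (8) and homogeneity.

For sufficiency, use the decomposition (7). Suppose a sublist $I$ contains a character of order $pq$, or all its characters have the same prime order. Then $I$ is rich by Lemma 8, so $f^I\in\mathcal M_J$ as before.

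Every other sublist splits into two nonempty parts, consisting of characters of order $p$ and of order $q$. By hypothesis, $f$ restricted to $V_I$ is a sum of one function of each part. Its full mixed difference $f^I$ is therefore zero. ∎
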